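# NON PARAMETRIC ESTIMATION OF THE INFORMATION AND THE ENTROPY OF A LOG-CONCAVE DENSITY IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f=e^{-V}$ be an unknown density on $\mathbb R^p$ with $M\preceq\nabla^2V\preceq\kappa M$ for some positive definite $M$. For fixed $\kappa>1$, fixed small $\varepsilon$ and large $p$, the number of observations needed to estimate the Fisher information with relative error $\varepsilon$ is $p^{\Theta(1/\varepsilon)}$. The constants in the exponent depend on $\kappa$. The same holds for $\nabla f/f$ in relative squared error. For an arbitrary log-concave density, $(2p)^{C/\varepsilon^{12}}$ observations give the entropy per coordinate within $\varepsilon$. In particular, polynomially many uniform random points determine the volume radius of a convex body to any fixed relative accuracy.

## TABLE OF CONTENTS

Introduction

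1. The approximation lemma
2. The estimation of $\nabla f/f$ and of the information matrix
3. The lower bound
4. Estimation for a general log-concave density
5. The learning model

References

## INTRODUCTION

We consider the estimation, from $n$ independent observations with density $f$ on $\mathbb R^p$, of

$$s=\frac{\nabla f}{f},\qquad J=\int ss^Tf,\qquad I=\operatorname{tr}J,\qquad h=-\int f\log f .$$

These are the score, the information matrix, the Fisher information and the entropy.

Bhattacharya (1967) and Dmitriev and Tarasenko (1973) treated the case $p=1$ with kernels. Csáki and Vincze (1975) used the mass centers of small intervals.

Winzer (1980) carried the mass center method to every $p$. She also applied it to the learning model, where one observes pairs $(X_i,\theta_i)$. Her estimators of the information are consistent, but they use a partition of the support, and halving each side already produces $2^p$ cells.

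Later work includes Birgé and Massart (1995) and Cao et al. (2020) on the line, Berisha and Hero (2014) for parametric information, and Berrett, Samworth and Yuan (2019) for the entropy. Wibisono, Wu and Yang (2024) found the squared error rate $n^{-2/(p+4)}$, up to logarithms, for a subgaussian density with Lipschitz score. Lewis et al. (2025) studied scores of univariate log-concave densities. In these results the dimension is fixed.

When $p$ grows, the covariance matrix gives rough answers. It determines $J$ within a factor $\kappa$ in the class defined below. By the slicing theorem of Klartag and Lehec (2025), it determines $h/p$ within a universal constant for log-concave $f$. In the other direction, Eldan (2011) showed that polynomially many random points do not determine the volume of a convex body within a constant factor.

The question studied here is whether a sample of polynomial size gives $I$ and $h/p$ to *any* prescribed accuracy. Let $\mathcal F_p(\kappa)$ be the class of densities $e^{-V}$ such that $\nabla V$ is Lipschitz and

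$$M\preceq\nabla^2V\preceq\kappa M\quad\text{almost everywhere}$$

for some unknown positive definite matrix $M$. We obtain the following results.

a) On $\mathcal F_p(\kappa)$, a sample of size $C(\kappa,\varepsilon)p^{16\kappa/\varepsilon}$ gives $J$ with relative error $\varepsilon$ and $s$ with relative squared error $\varepsilon$. For fixed $\kappa$ and $\varepsilon$ the computation takes polynomial time.

b) For fixed $\kappa>1$, fixed small $\varepsilon$ and large $p$, at least $p^{c_\kappa/\varepsilon}$ observations are necessary, even for the single number $I$. So the order $1/\varepsilon$ of the exponent is exact.

c) For every log-concave density, $(2p)^{C/\varepsilon^{12}}$ observations give $h/p$ within $\varepsilon$. Polynomial bounds follow for the volume radius of a convex body, and for $I$ when the score's Lipschitz constant and the variance per coordinate are bounded. Here we claim neither polynomial time nor the best exponent.

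d) In the learning model with a well-conditioned log-concave joint density and a scalar parameter, polynomially many pairs give $I(\theta_0)$ to any fixed accuracy, provided the prior density at $\theta_0$ is bounded below.

I know of no earlier polynomial bounds for these nonparametric classes. Result a) rests on a dimension-free polynomial approximation lemma. Bizeul and Klartag (2025) showed that such approximation rates govern polynomial regression of Lipschitz functions under log-concave measures. Our lemma gives the Gaussian rate for every strongly log-concave measure.

**Notation and standard facts.** The letters $C,c$ denote positive universal constants, unless arguments are displayed. The vectors $Z,Z',Z''$ are independent standard Gaussian vectors, independent of $X$, with law $\gamma$. We write $\mathcal P_m$ for the polynomials of degree at most $m$, KL for relative entropy and $W_2$ for the quadratic Wasserstein distance. A law is isotropic if it has mean zero and covariance Id.

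A law $\mu$ with density $f$ is $\sigma$-strongly log-concave if $fe^{\sigma|x|^2/2}$ is log-concave. Its marginals then have the same property, and

$$\operatorname{Var}_\mu g\le\frac1\sigma\int|\nabla g|^2d\mu,\tag{0.1}$$

$$W_2^2(\nu,\mu)\le\frac2\sigma\,\mathrm{KL}(\nu|\mu)\le\frac1{\sigma^2}\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu\tag{0.2}$$

(see Bakry, Gentil and Ledoux, 2014). Moreover, $\mu$ is the image of $\gamma$ under a $\sigma^{-1/2}$-Lipschitz map (Caffarelli, 2000).

## 1. THE APPROXIMATION LEMMA

Let $X$ have density $f$, let $Y_t=X+\sqrt tZ$ have density $f_t=e^{-U_t}$, and put

$$Q_tw(y)=E[w(X)\mid Y_t=y].$$

For $w(x)=x$ this is the mass center of $f$ in a Gaussian window around $y$. It equals $y+t\nabla f_t(y)/f_t(y)$, which is the Gaussian form of the lemma of Vincze and Winzer. We shall let the window grow instead of shrink.

**LEMMA 1.1.** *Let $f$ be 1-strongly log-concave, let $g$ be Lipschitz, and let $\Pi_m$ be the orthogonal projection of $L^2(f)$ onto $\mathcal P_m$. Then*

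$$E(g-\Pi_mg)^2\le\frac4{m+3}\,E|\nabla g|^2 .$$

The proof uses the Rayleigh quotient of $Q_tw$, whose monotonicity for log-concave laws is due to Klartag and Putterman (2023). We keep the curvature term in their calculation. We then compare the quotient with an order of vanishing, as is done for frequency functions in unique continuation (Poon, 1996).

**PROOF.** We may suppose that $EX=0$ and that $w=g-\Pi_mg$ is not zero.

Given $Y_t$, the law of $X$ is $(1+1/t)$-strongly log-concave. By (0.1),

$$E\operatorname{Var}(g\mid Y_t)\le\frac t{1+t}E|\nabla g|^2,\tag{1.1}$$

and the same holds for $w$. Also

$$\nabla^2U_t(y)=\frac{\mathrm{Id}}t-\frac{\operatorname{Cov}(X\mid Y_t=y)}{t^2}\succeq\frac{\mathrm{Id}}{1+t}.\tag{1.2}$$

Put $u=Q_tw$ and $v=Q_tg$. The conditional laws are uniformly subgaussian, and their means are Lipschitz in $y$. Hence $u,v,U_t$ and their derivatives grow at most polynomially in $y$, locally uniformly in $t>0$. Since $f_t$ has Gaussian tails, the differentiations and integrations by parts below are justified.

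Define

$$\mathcal L=\Delta-\nabla U_t\cdot\nabla,\qquad \mathcal D=\partial_t-\tfrac12\Delta+\nabla U_t\cdot\nabla .$$

The functions $f_t$, $uf_t$ and $vf_t$ solve the heat equation. It follows that

$$\mathcal Du=\mathcal Dv=0,\qquad \frac d{dt}\int Ff_t=\int(\mathcal DF)f_t .$$

The product rule gives

$$\mathcal D(uv)=-\nabla u\cdot\nabla v,\qquad \mathcal D|\nabla u|^2=-\|\nabla^2u\|_{HS}^2-2\nabla^2U_t(\nabla u,\nabla u).\tag{1.3}$$

Let $A(t)=\int u^2f_t$ and $B(t)=\int|\nabla u|^2f_t$. Then $A'=-B$, and $A>0$ because Gaussian convolution is injective. Bochner's identity reads

$$\int(\mathcal Lu)^2f_t=\int\big(\|\nabla^2u\|_{HS}^2+\nabla^2U_t(\nabla u,\nabla u)\big)f_t .$$

Its left side is at least $B^2/A$, since $B=-\int u\,\mathcal Lu\,f_t$. Together with (1.2) and (1.3), this yields

$$B'\le-\frac{B^2}A-\frac B{1+t}.$$

Therefore

$$\nu(t)=\frac{(1+t)B(t)}{A(t)}=-\frac{d\log A}{d\log(1+t)}$$

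is nonincreasing.

Next we let $t\to\infty$. Write $\gamma_t$ for the density of $\sqrt tZ$. Jensen's inequality gives $f_t\ge\gamma_te^{-E|X|^2/2t}$. With $X'$ an independent copy of $X$, we get

$$A(t)\le e^{E|X|^2/2t}\int\frac{((wf)*\gamma_t)^2}{\gamma_t}=e^{E|X|^2/2t}\,E\big[w(X)w(X')e^{X\cdot X'/t}\big].$$

Since $w$ is orthogonal to $\mathcal P_m$, the terms of order $0,\dots,m$ in the expansion of the last exponential contribute nothing. The Gaussian tails of $X$ control the remainder, and so $A(t)=O(t^{-m-1})$. The constant here may depend on $p$, $f$ and $w$.

If $\nu(t_0)<m+1$ for some $t_0$, monotonicity would bound $A(t)$ below by a positive multiple of $(1+t)^{-\nu(t_0)}$ for $t\ge t_0$. This is impossible. Thus $\nu\ge m+1$ everywhere, and

$$A(t)\le(1+t)^{-m-1}Ew^2 .\tag{1.4}$$

Finally, $\int uvf_t$ tends to $E(wg)=Ew^2$ as $t\to0$, by (1.1). It tends to zero as $t\to\infty$, by (1.4). Put $B_g(t)=\int|\nabla v|^2f_t$ and $\alpha=(m+1)/2$. From (1.3) and Cauchy's inequality,

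$$(Ew^2)^2\le\int_0^\infty B(t)(1+t)^\alpha dt\int_0^\infty B_g(t)(1+t)^{-\alpha}dt .$$

Integration by parts and (1.4) bound the first factor by $2Ew^2$. For the second, note that $\int_0^tB_g=E\operatorname{Var}(g\mid Y_t)$. Integration by parts and (1.1) bound it by

$$\alpha E|\nabla g|^2\int_0^\infty t(1+t)^{-\alpha-2}dt=\frac2{m+3}E|\nabla g|^2 .\qquad\blacksquare$$

**REMARK.** For $f=\gamma$ the best constant is $1/(m+1)$. So the lemma is exact up to a factor 4.

## 2. THE ESTIMATION OF $\nabla f/f$ AND OF THE INFORMATION MATRIX

Let $\varphi=(\varphi_1,\dots,\varphi_N)^T$ be a basis of $\mathcal P_m$, where $N=\binom{p+m}m$. Let $\nabla\varphi$ be its $N\times p$ Jacobian matrix. Define

$$\hat G=\frac1n\sum_{i=1}^n\varphi(X_i)\varphi(X_i)^T,\qquad \hat B=\frac1n\sum_{i=1}^n\nabla\varphi(X_i),$$

$$\hat s=-\hat B^T\hat G^{-1}\varphi,\qquad \hat J=\hat B^T\hat G^{-1}\hat B .$$

If $\hat G$ is singular, both estimators are set to zero. This is the score matching of Hyvärinen (2005) over polynomial vector fields. The population version of $\hat J$ is a moment bound for the information, as in Jarrett (1984).

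**THEOREM 2.1.** *Let $f\in\mathcal F_p(\kappa)$, $0<\varepsilon<1$ and $m=\lfloor8\kappa/\varepsilon\rfloor$. If $n\ge C(\kappa,\varepsilon)p^{2m}$, then with probability at least $0.9$*

$$(1-\varepsilon)J\preceq\hat J\preceq(1+\varepsilon)J,\qquad \int(\hat s-s)(\hat s-s)^Tf\preceq\varepsilon J .$$

**PROOF.** The estimators do not depend on the basis, and they transform like $s$ and $J$ under linear changes of variables. So we may take $M=\mathrm{Id}$ and $\varphi$ orthonormal in $L^2(f)$.

Integration by parts gives

$$J=E\nabla^2V,\qquad B:=E\nabla\varphi=-E\varphi s^T .$$

Thus $\mathrm{Id}\preceq J\preceq\kappa\,\mathrm{Id}$ and $\Pi_ms=-B^T\varphi$. For a vector $a$, Lemma 1.1 applied to $g=a\cdot s$ gives

$$0\le a^T(J-B^TB)a\le\frac4{m+3}E|\nabla^2V\,a|^2\le\frac{4\kappa}{m+3}a^TJa\le\frac\varepsilon2a^TJa.\tag{2.1}$$

To bound the sampling error we need two inequalities for $P\in\mathcal P_m$. The first is

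$$EP^4\le C(m)(EP^2)^2,$$

which holds for every log-concave law (Carbery and Wright, 2001). The second is

$$E(\partial_jP)^2\le C(m,\kappa)EP^2 .$$

To prove it, fix all coordinates except the $j$-th and put the origin at the mode of the conditional density $q$. Then

$$q(0)e^{-\kappa x^2/2}\le q(x)\le q(0)e^{-x^2/2}.$$

The inequality follows from the equivalence of norms on univariate polynomials of degree at most $m$.

These inequalities give

$$E\|\hat G-\mathrm{Id}\|_{HS}^2+E\|\hat B-B\|_{HS}^2\le C(m,\kappa)\frac{N^2+Np}n .$$

Put $\delta=c\varepsilon/\kappa$. Since $N\le(p+1)^m$, Markov's inequality shows that both norms are at most $\delta$ with probability $0.9$. On this event, using $\|B\|\le\sqrt\kappa$, we have

$$\|\hat G^{-1}\hat B-B\|\le C\sqrt\kappa\,\delta,\qquad \|\hat J-B^TB\|\le C\kappa\delta .$$

Orthogonality also gives

$$\int(\hat s-s)(\hat s-s)^Tf=J-B^TB+(\hat G^{-1}\hat B-B)^T(\hat G^{-1}\hat B-B).$$

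For small $c$, both assertions follow from (2.1) and $J\succeq\mathrm{Id}$. $\blacksquare$

**NOTE.** With the monomial basis, the computation consists of averaging monomials and inverting one $N\times N$ matrix. For fixed $\kappa$ and $\varepsilon$, the number of arithmetic operations is polynomial in $p$.

## 3. THE LOWER BOUND

**THEOREM 3.1.** *For every $\kappa>1$ there are $c_\kappa,\varepsilon_\kappa>0$ with the following property. Let $0<\varepsilon\le\varepsilon_\kappa$ and $p\ge p_0(\kappa,\varepsilon)$. Suppose that an estimator based on $n$ observations has the accuracy stated below with probability at least $3/4$, for every $f\in\mathcal F_p(\kappa)$.*

*a) If $|\hat I-I|\le\varepsilon I$, then $n\ge p^{c_\kappa/\varepsilon}$.*

*b) If $\int|\hat s-s|^2f\le\varepsilon I$, then $n\ge p^{c_\kappa/\varepsilon}$.*

*c) If $|\hat h-h|\le\varepsilon p$, then $n\ge p^{c_\kappa/\sqrt\varepsilon}$.*

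We perturb the Gaussian law by the Hamiltonian of a spherical spin glass. Fix an integer $m\ge12$ and a small $b=b(\kappa)\in(0,1]$, and put $\beta=b/m$. Let $\Gamma$ be a standard Gaussian element of $(\mathbb R^p)^{\otimes m}$. Define

$$\Phi(x)=(x/|x|)^{\otimes m},\qquad H(x)=\beta\sqrt p\,\langle\Gamma,\Phi(x)\rangle,$$

$$\omega=e^{H-\beta^2p/2},\qquad \zeta=\int\omega\,d\gamma,\qquad \mu_\Gamma=\frac{\omega}{\zeta}\,\gamma .$$

Limits in this section are taken as $p\to\infty$ with $m$ fixed.

Two lemmas are needed. The first is a comparison with a planted model, of the kind used for spiked tensors by Montanari, Reichman and Zeitouni (2015).

**LEMMA 3.1.** *Let $N\le p^{m/6-1}+1$. Consider two laws for $(\Gamma,X_1,\dots,X_N)$.*

- *Under $\mathbf P$, the tensor $\Gamma$ is standard Gaussian and, given $\Gamma$, the $X_i$ are independent with law $\mu_\Gamma$.*
- *Under $\mathbf Q$, the $X_i$ are independent with law $\gamma$, and $\Gamma=\Gamma_0+\beta\sqrt p\sum_i\Phi(X_i)$ with $\Gamma_0$ an independent standard Gaussian tensor.*

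*Then $\zeta\to1$ in $\mathbf P$-probability, and the total variation distance between $\mathbf P$ and $\mathbf Q$ tends to zero.*

**PROOF.** Let $R$ be the cosine of the angle between $x$ and $y$. Averaging over $\Gamma$, we have

$$E\omega(x)=1,\qquad E\omega(x)\omega(y)=e^{\beta^2pR^m}.$$

For independent Gaussian $x,y$, we have $P(|R|>u)\le2e^{-pu^2/2}$. Since $\beta\le1/12$, this gives

$$E\big[e^{\beta^2pR^m};\,|R|>p^{-1/3}\big]\le Ce^{-p^{1/3}/4}.\tag{3.1}$$

Consequently $E\zeta=1$ and $\operatorname{Var}\zeta=O(p^{1-m/3})$. As $N^2p^{1-m/3}\to0$, both $\zeta$ and $\zeta^N$ tend to 1 in $\mathbf P$-probability.

Let $R_{ij}$ be the cosine of the angle between $X_i$ and $X_j$. For $i\ne j$, the probability $\mathbf P(\zeta\ge1/2,\ |R_{ij}|>p^{-1/3})$ is at most four times the left side of (3.1). Hence all these cosines are at most $p^{-1/3}$ in absolute value, with probability tending to one. It follows that

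$$\frac{d\mathbf Q}{d\mathbf P}=\zeta^N\exp\Big(-\beta^2p\sum_{i<j}R_{ij}^m\Big)\longrightarrow1$$

in $\mathbf P$-probability. This implies convergence in total variation. $\blacksquare$

The law $\mu_\Gamma$ need not be log-concave. The second lemma repairs this.

**LEMMA 3.2.** *Let $b$ be small enough, depending only on $\kappa$. For all $\Gamma$ outside a set of probability $o(1)$, there are a set $G$ and a law $\tilde\mu_\Gamma\in\mathcal F_p(\kappa)$ such that:*

*a) the potential of $\tilde\mu_\Gamma$ has Hessian between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$;*

*b) on $G$, the densities of $\mu_\Gamma$ and $\tilde\mu_\Gamma$ are proportional and have the same score;*

*c) both laws give mass at most $Ce^{-cp}$ to $G^c$.*

**PROOF.** Put $r=\frac1{10}\sqrt{p/m}$. Let $|y|\ge\sqrt p/2$ and $|v|=1$. The map $z\mapsto\Phi(y+zv)$ extends holomorphically to the disc $|z|\le r$, by the formula $\Phi(w)=w^{\otimes m}(w\cdot w)^{-m/2}$. On this disc

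$$\|\Phi(w)\|^2\le\Big(\frac{|\operatorname{Re}w|^2+r^2}{|\operatorname{Re}w|^2-r^2}\Big)^m\le C .$$

Cauchy's estimates and polarization give, in multilinear operator norm,

$$\|\nabla^j\Phi(y)\|\le Cr^{-j},\qquad j=0,1,2,3.\tag{3.2}$$

Fix $x$ with $|x|\ge\frac34\sqrt p$. For $j=0,1,2$, consider the centered Gaussian process $r^j\nabla^jH(y)[v,\dots,v]$, indexed by $|y-x|\le2r$ and $|v|\le1$. By (3.2), its standard deviation is at most $C\beta\sqrt p$, and that of its increments is at most

$$C\beta\sqrt p\,\big(|y-y'|/r+|v-v'|\big).$$

The Sudakov–Fernique inequality bounds its expected supremum by $C\beta p$. Gaussian concentration then gives a universal $C_1$ such that, with probability at least $1-e^{-p}$,

$$\sup_{|y-x|\le2r}r^j\|\nabla^jH(y)\|\le C_1\beta p,\qquad j=0,1,2.\tag{3.3}$$

Let $G_0$ be the set of $x$ with $|x|\ge\frac34\sqrt p$ for which (3.3) holds. Let $G$ be its closed $r$-neighbourhood. Since $E\omega(x)^2=e^{\beta^2p}$, Cauchy's inequality gives

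$$E\int_{G_0^c}\omega\,d\gamma\le\gamma\big(|x|<\tfrac34\sqrt p\big)+e^{(\beta^2-1)p/2}.$$

By Markov's inequality and $\zeta\to1$, we have $\mu_\Gamma(G_0^c)\le e^{-cp}$ with probability tending to one. Fix such a $\Gamma$.

Put $\eta=3C_1\beta p/r^2=300C_1b$. For all $x,y\in G$,

$$|H(y)-H(x)-\nabla H(x)\cdot(y-x)|\le\eta|x-y|^2,\qquad |\nabla H(x)-\nabla H(y)|\le\eta|x-y|.\tag{3.4}$$

For $|x-y|\le r$ this follows from (3.3) with $j=2$. For $|x-y|>r$ it follows from (3.3) with $j=0,1$.

We now use the dimension-free Whitney extension theorem of Wells (1973) and Le Gruyer (2009). It states that, under (3.4), there is a function $\tilde H$ on $\mathbb R^p$ with $C\eta$-Lipschitz gradient whose value and gradient agree with those of $H$ on $G$.

Let $\tilde\mu_\Gamma$ be proportional to $e^{\tilde H}\gamma$. For small $b$, it belongs to $\mathcal F_p(\kappa)$ and satisfies a) and b).

It remains to show that the extension creates little mass outside $G$. For large $p$ we have $r\ge1$. Applying (0.1) to $\min(1,\operatorname{dist}(\cdot,G_0))$ gives

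$$\tilde\mu_\Gamma(G_0)\,\tilde\mu_\Gamma(G^c)\le2\tilde\mu_\Gamma(G\setminus G_0).$$

By b), it follows that

$$\tilde\mu_\Gamma(G^c)\le\frac{2\mu_\Gamma(G\setminus G_0)}{\mu_\Gamma(G_0)}\le Ce^{-cp}.\qquad\blacksquare$$

**PROOF (of Theorem 3.1).** Take $n=\lfloor p^{m/6-1}\rfloor$ and $N=n+1$. We show that $n$ observations do not suffice, for a suitable $m$. The last point $X_N$ serves as a test point.

The function $H$ is homogeneous of degree zero, so $\nabla H(x)\perp x$. Under $\mathbf Q$, given $X_1,\dots,X_N$, the vector $\nabla H(X_N)$ is Gaussian on $X_N^\perp$ with covariance $\beta^2mp|X_N|^{-2}\,\mathrm{Id}$. Translating a centered Gaussian vector can only decrease the probability of a centered ball. Thus, for any vector $a$ computed from $X_1,\dots,X_N$, with probability tending to one,

$$|\nabla H(X_N)-a|^2\ge\tfrac12\beta^2mp.\tag{3.5}$$

The definition of $\mathbf Q$ also gives, in probability,

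$$|X_N|^2/p\to1,\qquad H(X_N)/p\to\beta^2.\tag{3.6}$$

By Lemma 3.1, both statements hold under $\mathbf P$. By Lemma 3.2, the total variation distance between $\mu_\Gamma^{\otimes N}$ and $\tilde\mu_\Gamma^{\otimes N}$ is at most $CNe^{-cp}=o(1)$, outside an exceptional set of $\Gamma$ of probability $o(1)$. We discard such sets in what follows.

On $G$, the score of $\tilde\mu_\Gamma$ is $-x+\nabla H(x)$. Its squared length is $|x|^2+|\nabla H(x)|^2$. Taking $a=0$ in (3.5), we obtain

$$I(\tilde\mu_\Gamma)\ge p\big(1+\tfrac12\beta^2m-o(1)\big),\qquad\text{whereas}\quad I(\gamma)=p.\tag{3.7}$$

Lemma 3.2 a) also gives $I(\tilde\mu_\Gamma)\le3p/2$.

Let $\tilde f$ be the density of $\tilde\mu_\Gamma$. By (3.6), $-\log\tilde f$ equals $h(\gamma)-\beta^2p/2+o(p)$ on a set of $\tilde\mu_\Gamma$-measure $1-o(1)$. Its variance is at most $2I(\tilde\mu_\Gamma)\le3p$, by (0.1). Hence

$$h(\tilde\mu_\Gamma)=h(\gamma)-\tfrac12\beta^2p+o(p).\tag{3.8}$$

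For a), choose $m=\lfloor b^2/(10\varepsilon)\rfloor$, so that $\beta^2m\ge10\varepsilon$. Suppose the estimator has the stated accuracy. The event $\{\hat I\le(1+\varepsilon)p\}$ then has $\mathbf Q$-probability at least $3/4$. By (3.7), it has $\mathbf P$-probability at most $1/4+o(1)$. This contradicts Lemma 3.1.

For b), use the same $m$ and take $a=\hat s(X_N)+X_N$ in (3.5). With probability tending to one, the squared error under $\tilde\mu_\Gamma$ is at least $(5-o(1))\varepsilon p$. This exceeds $\varepsilon I(\tilde\mu_\Gamma)$.

For c), choose $m=\lfloor b/\sqrt{5\varepsilon}\rfloor$, so that $\beta^2/2\ge5\varepsilon/2$. Then argue as in a), using (3.8).

For small $\varepsilon$, each choice has $m\ge12$, and so $m/6-1\ge m/12$. This gives the stated exponents. $\blacksquare$

**COROLLARY 3.1.** *Fix $\kappa>1$ and $0<\varepsilon\le\varepsilon_\kappa$. Let $n^*$ be the least sample size for problem a), or for problem b), of Theorem 3.1. Then*

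$$\frac{c_\kappa}\varepsilon\le\liminf_{p\to\infty}\frac{\log n^*}{\log p}\le\limsup_{p\to\infty}\frac{\log n^*}{\log p}\le\frac{16\kappa}\varepsilon .$$

**PROOF.** Take traces in Theorem 2.1 and apply Theorem 3.1. $\blacksquare$

## 4. ESTIMATION FOR A GENERAL LOG-CONCAVE DENSITY

We now drop both bounds on the Hessian.

**THEOREM 4.1.** *For $p\ge1$ and $0<\varepsilon<1$, there is an estimator based on at most $(2p)^{C/\varepsilon^{12}}$ observations such that*

$$P\big(|\hat h-h|\le\varepsilon p\big)\ge0.9$$

*for every log-concave density on $\mathbb R^p$.*

Two published results will be used.

**(S)** There is a universal $L$ such that every log-concave density on $\mathbb R^j$ with covariance $\Sigma$ is bounded by $L^j(\det\Sigma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024).

**(K)** For a $\sigma$-strongly log-concave law with covariance $\Sigma$, the constant $1/\sigma$ in (0.1) may be replaced by $\sqrt{\|\Sigma\|/\sigma}$ (Klartag, 2023).

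The first lemma says that a little noise changes the entropy per coordinate only a little, uniformly in the dimension.

**LEMMA 4.1.** *If $X$ is isotropic and log-concave, then for $t>0$*

$$I(X+\sqrt tZ)\le Cp\,t^{-2/3},\qquad 0\le h(X+\sqrt tZ)-h(X)\le Cp\,t^{1/3}.$$

**PROOF.** Let $Y=X+\sqrt tZ$ have density $e^{-U}$, and let $J$ and $I$ refer to $Y$. Put

$$\xi=\nabla U(Y)=E[Z\mid Y]/\sqrt t .$$

Then $E\xi Z^T=\sqrt tJ$ and $I\le p/t$. Choose orthonormal coordinates in which $J$ is diagonal, with nonincreasing entries.

Let $X'$ have the law of $X$, and let it be coupled with $(X,Z)$ in any way. Take $Z''$ independent of all three. Then $Y'=X'+\sqrt tZ''$ has the law of $Y$. Since $U$ is convex,

$$E\,\xi\cdot(Y'-Y)\le EU(Y')-EU(Y)=0 .$$

Integration by parts gives $E\,\xi\cdot Y=p$. Therefore

$$E\,\xi\cdot X'\le p.\tag{4.1}$$

We construct a coupling for which the left side is large. Let $T$ be the increasing triangular (Knothe–Rosenblatt) map from $\gamma$ to the law of $X$, and let $S=ET(Z)Z^T$. Subscripts here denote coordinates. Integration by parts and a one-dimensional change of variables give

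$$S_{ii}=E\,\partial_iT_i,\qquad E\log\partial_iT_i=h(X_i\mid X_1,\dots,X_{i-1})-\tfrac12\log(2\pi e).$$

Apply Jensen's inequality, and then (S) to the first $j$ coordinates. For each $j\le p$, we get

$$\frac1j\sum_{i\le j}S_{ii}\ge\frac{\exp(h(X_1,\dots,X_j)/j)}{\sqrt{2\pi e}}\ge c_0:=\frac1{L\sqrt{2\pi e}} .$$

Note that $c_0\le S_{11}\le1$. Summation by parts yields $\sum_iS_{ii}J_{ii}\ge c_0I$.

For $0<\rho<1$, take $X'=T(\rho Z+\sqrt{1-\rho^2}Z')$. The Hermite expansion of $T$ shows that

$$E[X'\mid X,Z]=\rho SZ+R,\qquad E|R|^2\le\rho^4p .$$

Thus (4.1) implies

$$p\ge\rho c_0\sqrt t\,I-\rho^2\sqrt{pI}.$$

Choose $\rho=\frac12c_0\sqrt{tI/p}$, which is at most $1/2$. We obtain $(I/p)^{3/2}\le4/(c_0^2t)$, the first assertion. The second follows from de Bruijn's identity

$$h(X+\sqrt tZ)-h(X)=\frac12\int_0^tI(X+\sqrt uZ)\,du.\qquad\blacksquare\tag{4.2}$$

The second lemma says that polynomially many parameters describe a log-concave law to any fixed accuracy per coordinate.

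**LEMMA 4.2.** *Let $\mu$ be isotropic and log-concave, and let $m\ge1$. There is a polynomial map $P:\mathbb R^p\to\mathbb R^p$ of degree at most $m$ such that*

$$E|P(Z)|^2\le p,\qquad W_2^2\big(\mu,\operatorname{law}P(Z)\big)\le Cp\,m^{-1/3}.$$

**PROOF.** For $0<\sigma\le1$, put

$$\psi(\sigma,a)=\log\int e^{a\cdot x-\sigma|x|^2/2}d\mu(x).$$

The origin is interior to the support of $\mu$. Hence $\psi(\sigma,\cdot)$ has a unique minimizer $a_\sigma$, which is smooth in $\sigma$. Let $\mu_\sigma$ be the law proportional to $e^{a_\sigma\cdot x-\sigma|x|^2/2}\mu$. It is centered and $\sigma$-strongly log-concave. Denote its covariance by $\Sigma_\sigma$, and set

$$K(\sigma)=\mathrm{KL}(\mu|\mu_\sigma)=\frac{\sigma p}2+\psi(\sigma,a_\sigma).$$

The function $K$ is convex, because $\psi$ is jointly convex. Moreover,

$$0\le K(\sigma)\le\frac{\sigma p}2+\psi(\sigma,0)\le\frac{\sigma^2}8\int|x|^4d\mu.\tag{4.3}$$

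So $K(0+)=K'(0+)=0$ and $K'\ge0$. Differentiation gives

$$K'=\tfrac12(p-\operatorname{tr}\Sigma_\sigma),\qquad K''=\psi_{\sigma\sigma}-\psi_{\sigma a}\psi_{aa}^{-1}\psi_{a\sigma}\le\tfrac14\operatorname{Var}_{\mu_\sigma}|x|^2 .$$

In particular, $\operatorname{tr}\Sigma_\sigma\le p$.

Put $\Lambda=2\pi e^{17}L^2$. Write $x=x'+x''$, where $x'$ is the projection on the eigenvectors of $\Sigma_\sigma$ with eigenvalues above $\Lambda$. Let $k$ be the number of these eigenvalues.

Under $\mu$, the entropy of $x'$ is at most $\frac k2\log(2\pi e)$. Under $\mu_\sigma$, its density is at most $L^k\Lambda^{-k/2}$, by (S). Projection decreases relative entropy, and so

$$K(\sigma)\ge\frac k2\log\frac\Lambda{2\pi eL^2}=8k .$$

By (0.1) we have $\Sigma_\sigma\preceq\mathrm{Id}/\sigma$. Applying (0.1) to $|x'|^2$, and (K) to the marginal law of $x''$, we find

$$\operatorname{Var}_{\mu_\sigma}|x'|^2\le\frac{4k}{\sigma^2},\qquad \operatorname{Var}_{\mu_\sigma}|x''|^2\le4p\sqrt{\Lambda/\sigma}.$$

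These bounds combine into

$$K''(\sigma)\le\frac{K(\sigma)}{4\sigma^2}+2p\sqrt{\Lambda/\sigma}.\tag{4.4}$$

Let $K^*=\sup_{0<\sigma\le1}K(\sigma)\sigma^{-3/2}$, which is finite by (4.3). Integrating (4.4) twice gives

$$K^*\le\tfrac43\big(\tfrac14K^*+2p\sqrt\Lambda\big).$$

Hence $K^*\le4p\sqrt\Lambda$. By (0.2),

$$W_2^2(\mu,\mu_\sigma)\le Cp\sqrt\sigma .$$

By Caffarelli's theorem, $\mu_\sigma$ is the law of $T(Z)$ for a $\sigma^{-1/2}$-Lipschitz map $T$. Let $P$ be the Hermite expansion of $T$ truncated at degree $m$. Then

$$E|P(Z)|^2\le\operatorname{tr}\Sigma_\sigma\le p,\qquad E|T(Z)-P(Z)|^2\le\frac{E\|\nabla T(Z)\|_{HS}^2}{m+1}\le\frac p{\sigma m}.$$

The choice $\sigma=m^{-2/3}$ completes the proof. $\blacksquare$

**PROOF (of Theorem 4.1).** Use $Cp^2$ observations to standardize the remaining ones by the sample mean and covariance. One-dimensional isotropic log-concave laws have uniformly bounded fourth moments. By Chebyshev's inequality, with probability $0.95$ the standardized law is that of

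$$X=a+AX_0,\qquad |a|\le1,\qquad \tfrac12\mathrm{Id}\preceq A^2\preceq2\,\mathrm{Id},$$

where $X_0$ is isotropic and $A$ is positive definite. Standardization changes the entropy by a known amount. So it is enough to estimate $h(X)$ on this event.

We minimize an empirical cross-entropy over a finite family, in the manner of Barron and Cover (1991). Let $0<t\le1$ and $Y=X+\sqrt tZ$. Observations $Y_i$ are obtained by adding noise to the data. Adding independent noise increases entropy, so Lemma 4.1 gives

$$0\le h(Y)-h(X)\le h(X_0+\sqrt{2t}Z)-h(X_0)\le Cp\,t^{1/3}.\tag{4.5}$$

Consider the polynomial maps of degree at most $m$ with $L^2(\gamma)$ norm at most $3\sqrt p$. Choose a net $\mathcal N$ of this ball with mesh $\sqrt p\,m^{-1/6}$ and

$$\log|\mathcal N|\le p(p+1)^m\log(Cm).$$

For $P\in\mathcal N$, let $q_P$ be the density of $P(Z')+\sqrt tZ$. Define

$$\hat h=\min_{P\in\mathcal N}\frac1n\sum_{i=1}^n-\log q_P(Y_i).$$

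For every $P$,

$$E[-\log q_P(Y)]=h(Y)+\mathrm{KL}(\operatorname{law}Y\,|\,q_P)\ge h(X).\tag{4.6}$$

By convexity of relative entropy, the KL term is at most $W_2^2(\operatorname{law}X,\operatorname{law}P(Z'))/2t$. Lemma 4.2 and (4.5) therefore provide $P^*\in\mathcal N$ with

$$E[-\log q_{P^*}(Y)]\le h(X)+Cp\big(t^{1/3}+m^{-1/3}/t\big)\le h(X)+\frac{\varepsilon p}2.\tag{4.7}$$

For the last inequality we choose first $t=c\varepsilon^3$ and then $m=\lceil C\varepsilon^{-12}\rceil$.

It remains to compare averages with expectations. Put $\ell_P=-\log q_P-\frac p2\log(2\pi t)$. Jensen's inequality gives

$$0\le\ell_P(y)\le\frac{|y|^2+9p}t,$$

so $E\ell_P(Y)^2\le Cp^2/t^2$. For the average $\bar\ell$ of $n$ independent copies of a nonnegative variable $\ell$, the inequality $e^{-x}\le1-x+x^2/2$ yields

$$P(\bar\ell\le E\ell-u)\le\exp\big(-nu^2/2E\ell^2\big).$$

Apply this with $u=\varepsilon p$ to every member of $\mathcal N$. For the upper deviation at $P^*$, apply Chebyshev's inequality. By (4.6) and (4.7), we get $|\hat h-h(X)|\le\varepsilon p$ with probability $0.95$, as soon as

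$$n\ge C\varepsilon^{-2}t^{-2}(1+\log|\mathcal N|).$$

The total number of observations is at most $(2p)^{C/\varepsilon^{12}}$. $\blacksquare$

**COROLLARY 4.1.** *Let $0<\varepsilon<1$. From $(2p)^{C/\varepsilon^{12}}$ independent uniform points of an unknown convex body $D\subset\mathbb R^p$, one can estimate $\operatorname{vol}(D)^{1/p}$ within a factor $e^{\pm\varepsilon}$, with probability at least $0.9$.*

**PROOF.** The uniform density on $D$ is log-concave and has entropy $\log\operatorname{vol}D$. $\blacksquare$

**COROLLARY 4.2.** *Let $f$ be positive and log-concave, with $\kappa$-Lipschitz score and $E|X-EX|^2\le p$. For $0<\varepsilon<1$, one can estimate $I$ with relative error $\varepsilon$ and probability at least $3/4$ from $(2p)^{C\kappa^{12}/\varepsilon^{24}}$ observations.*

**PROOF.** The Cramér–Rao inequality gives $I\ge p$. Since $I\le\kappa p$, we have $\kappa\ge1$.

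The score of $Y_t=X+\sqrt tZ$ is $E[s(X)\mid Y_t]$. Given $Y_t$, the law of $X$ is $1/t$-strongly log-concave. Writing $f=e^{-V}$ and using (0.1), we obtain

$$0\le I-I(Y_t)\le tE\|\nabla^2V\|_{HS}^2\le\kappa tI .$$

By (4.2),

$$(1-\kappa t)I\le\frac2t\big(h(Y_t)-h(X)\big)\le I .$$

Take $t=\varepsilon/2\kappa$. Both $X$ and $Y_t$ are log-concave, so Theorem 4.1 estimates each entropy within $\varepsilon tp/8$. This adds at most $\varepsilon p/2\le\varepsilon I/2$ to the error. $\blacksquare$

**NOTE.** By Theorem 3.1 c), the exponent in Theorem 4.1 must grow at least like $\varepsilon^{-1/2}$. Its exact order is not determined here. The estimator of this section searches a very large net, so the theorem bounds only the number of observations.

## 5. THE LEARNING MODEL

Suppose that we observe independent pairs $(X_i,\theta_i)\in\mathbb R^p\times\mathbb R$ with joint density $e^{-V}$. Let $\phi$ be the density of $\theta$. The quantity estimated by Winzer, for $p=1$, is

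$$I(\theta_0)=\int\big(\partial_\theta\log f(x\mid\theta_0)\big)^2f(x\mid\theta_0)\,dx .$$

**THEOREM 5.1.** *Suppose that $\nabla V$ is Lipschitz, that $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$ almost everywhere, and that $\phi(\theta_0)\ge a>0$. For $0<\varepsilon<1$, there is an estimator based on $(2p)^{C(\kappa,a,\varepsilon)}$ pairs such that, with probability at least $3/4$,*

$$\big|\hat I^{1/2}-I(\theta_0)^{1/2}\big|\le\varepsilon .$$

**PROOF.** The function $g=-\partial_\theta V$ is $\kappa$-Lipschitz, and

$$\partial_\theta\log f(x\mid\theta)=g-E[g\mid\theta].$$

Hence $I(\theta_0)=\operatorname{Var}(g\mid\theta=\theta_0)$.

Put $\delta=\varepsilon/8\kappa^2$ and $W=[\theta_0-\delta,\theta_0+\delta]$. By (0.2), the conditional laws of $X$ at $\theta\in W$ and at $\theta_0$ are within $\kappa\delta$ in $W_2$. Therefore

$$\big|\operatorname{Var}(g\mid\theta\in W)^{1/2}-I(\theta_0)^{1/2}\big|\le\kappa(\kappa+1)\delta\le\varepsilon/4.\tag{5.1}$$

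The function $\phi(\theta)e^{\kappa(\theta-\theta_0)^2/2}$ is a mixture of log-convex functions, and so is convex. It is thus at least $a$ on one side of $\theta_0$. This gives $P(\theta\in W)\ge a\delta/2$.

Apply Theorem 2.1 to the joint density, with accuracy $a\delta\varepsilon^2/(10^4\kappa)$. Let $\hat g$ be the last coordinate of the estimated score. With probability $0.9$,

$$E[(\hat g-g)^2\mid\theta\in W]\le2\cdot10^{-4}\varepsilon^2,$$

where the expectation is over a new pair.

Now take new pairs, and let $\hat I$ be the empirical variance of $\hat g$ over those with $\theta_i\in W$. By Markov's inequality, the empirical standard deviations of $\hat g$ and $g$ differ by at most $\varepsilon/10$, with probability $0.98$.

The joint law conditioned on $\theta\in W$ is 1-strongly log-concave, so the centered fourth moment of $g$ under it is at most $C\kappa^4$. Thus $C(\kappa,a,\varepsilon)$ new pairs bring the empirical standard deviation of $g$ within $\varepsilon/4$ of its true value, with probability $0.95$. Adding these errors to (5.1) proves the theorem. $\blacksquare$

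## REFERENCES

1) BAKRY, D., GENTIL, I., and LEDOUX, M.: Analysis and geometry of Markov diffusion operators. Springer (2014).
2) BARRON, A., and COVER, T.: Minimum complexity density estimation. IEEE Trans. Inform. Theory 37 (1991).
3) BERISHA, V., and HERO, A.: Empirical non-parametric estimation of the Fisher information. arXiv:1408.1182 (2014).
4) BERRETT, T., SAMWORTH, R., and YUAN, M.: Efficient multivariate entropy estimation via k-nearest neighbour distances. Ann. Statist. 47 (2019).
5) BHATTACHARYA, P.K.: Estimation of a probability density function and its derivatives. Sankhyā A 29 (1967).
6) BIRGÉ, L., and MASSART, P.: Estimation of integral functionals of a density. Ann. Statist. 23 (1995).
7) BIZEUL, P., and KLARTAG, B.: Entropy and learning of Lipschitz functions under log-concave measures. Preprint (2025).
8) CAFFARELLI, L.: Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214 (2000).
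9) CAO, W., DYTSO, A., FAUSS, M., POOR, H.V., and FENG, G.: Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622 (2020).
10) CARBERY, A., and WRIGHT, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8 (2001).
11) CSÁKI, E., and VINCZE, I.: A lemma on real functions and its application in the nonparametric theory. Proceedings of the Symposium to honour Jerzy Neyman, Warsaw (1975).
12) DMITRIEV, Yu., and TARASENKO, F.: On estimation of functionals of the probability density function and its derivatives. Teor. Verojatn. Primen. 18 (1973).
13) ELDAN, R.: A polynomial number of random points does not determine the volume of a convex body. Discrete Comput. Geom. 46 (2011).
14) GUAN, Q.: A note on Bourgain's slicing problem. arXiv:2412.09075 (2024).
15) HYVÄRINEN, A.: Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res. 6 (2005).
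16) JARRETT, R.G.: Bounds and expansions for Fisher information when the moments are known. Biometrika 71 (1984).
17) KLARTAG, B.: Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023).
18) KLARTAG, B., and LEHEC, J.: Affirmative resolution of Bourgain's slicing problem using Guan's bound. Geom. Funct. Anal. 35 (2025).
19) KLARTAG, B., and PUTTERMAN, E.: Spectral monotonicity under Gaussian convolution. Ann. Fac. Sci. Toulouse Math. 32 (2023).
20) LE GRUYER, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. 19 (2009).
21) LEWIS, R., FENG, O., REEVE, H., XU, M., and SAMWORTH, R.: Learning the score under shape constraints. arXiv:2512.14624 (2025).
22) MONTANARI, A., REICHMAN, D., and ZEITOUNI, O.: On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. Adv. Neural Inf. Process. Syst. 28 (2015).
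23) POON, C.-C.: Unique continuation for parabolic equations. Comm. Partial Differential Equations 21 (1996).
24) WELLS, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. 8 (1973).
25) WIBISONO, A., WU, Y., and YANG, K.Y.: Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747 (2024).
26) WINZER, N.: Non parametric estimation of the gradient of the density function in the multivariate case. Notas de Matemática 40, Universidad de Los Andes, Mérida (1980).
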